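\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\mm}{\mathbf{m}}

\begin{document}

\title{A Short Proof of a Corrected Optimality Gap Bound for Over-the-Air Federated Edge Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \emph{over-the-air federated edge learning} (Air-FEEL), the wireless channel adds up the devices' gradients, so the transmit powers determine both the length and the noise of each learning step. Cao, Zhu, Xu, and Cui stated a bound on the resulting optimality gap for arbitrary power control. That bound is false as stated: with two devices and a quadratic loss it can be negative. We correct its contraction factor and prove the corrected bound in a few lines by completing one square. The hypotheses and noise terms are unchanged, and the powers and learning rate remain arbitrary. For every policy, the corrected bound is attained by a quadratic loss. A second short argument recovers the original formula on an explicit set of policies. In particular, for effective step sizes up to the inverse smoothness constant, the original formula is always valid if and only if the number of devices does not exceed the condition number.
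\end{abstract}

\section{Introduction}

Federated edge learning trains a common model on data that stay at wireless devices. Each round requires a sum of local gradients. In Air-FEEL, the devices transmit at the same time and the channel forms this sum, with weights set by the fading and the transmit powers. Designing these powers calls for a bound on the final loss that holds for every candidate policy.

Computation over a multiple access channel was studied in \cite{Nazer} and applied to federated learning in \cite{Zhu,Amiri}, among other works. Cao, Zhu, Xu, and Cui \cite[Theorem~1]{Cao} stated a bound for arbitrary powers under the \emph{Polyak--{\L}ojasiewicz} (PL) inequality. Their journal version \cite{CaoJ} uses a different bound, which restricts the learning rate and, in its power-dependent form, assumes bounded sample gradients. Contraction governed by the sum of the received amplitudes appears in \cite{Hellstrom}. Adhikary and Mehta \cite{AM} analyze arbitrary powers through an effective learning rate, a viewpoint that we also take.

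The underlying optimization argument goes back to Polyak \cite{Polyak}; see \cite{KNS}, and \cite{BCN,KNS26} for stochastic versions. It expands the quadratic upper bound on the loss, takes expectations, and applies the PL inequality under a step size restriction. Recently, Cortild and Ketels \cite{CK} found the exact contraction factor of noiseless gradient descent under the PL inequality in two ranges of step sizes. Their proof follows a gradient ascent flow to derive a two-point inequality.

Our aim is a simplest proof of the theorem in \cite{Cao}. The printed statement cannot be proved, because it is false (Proposition~\ref{prop:false}). We prove two results in its place. Theorem~\ref{thm:main} has the same generality and changes only the contraction factor. Its proof uses one inequality at two points, never expands the square of the received signal, and needs no case distinction on the step size. The ingredients are classical, and the saving over the classical argument, which is already short, is modest. Theorem~\ref{thm:valid} proves the printed formula itself under a condition that is exact for short steps. It uses the factor and the ascent idea of \cite{CK}, but replaces their differential equation and two-point inequality by one maximization over a ball. All proofs are self-contained.

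\section{System Model}

We use the setting of \cite{Cao}, with one edge server, $K\ge1$ devices, and $N$ communication rounds. Norms are Euclidean.

\subsection{Learning Model}

The global loss $F:\mathbb{R}^q\to\mathbb{R}$ is differentiable and has minimum value $F^\star$. Write
\[
G(\bw)=F(\bw)-F^\star\ge0
\]
for the optimality gap. We exclude the trivial case of constant $F$. Training starts from a fixed $\bw^{(1)}$. In round $n$, device $k$ computes an estimate $\bg_k^{(n)}$ of $\bg^{(n)}=\nabla F(\bw^{(n)})$.

\subsection{Assumptions on the Learning Model}

\begin{assumption}[Smoothness]\label{as:smooth}
There are $L_1,\dots,L_q\ge0$ such that, for all $\bu$ and $\bw$,
\[
F(\bu)\le F(\bw)+\nabla F(\bw)^T(\bu-\bw)+\frac12\sum_{i=1}^q L_i(u_i-w_i)^2 .
\]
\end{assumption}

This is the form used in the proof in \cite{Cao}; the assumption displayed there has the gradient at the other point, an evident misprint. Put $L=\max_i L_i$. Then $L>0$, since a concave function that is bounded below on $\mathbb{R}^q$ is constant.

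\begin{assumption}[PL Inequality]\label{as:PL}
There is $\mu\ge0$ such that $\|\nabla F(\bw)\|^2\ge2\mu G(\bw)$ for all $\bw$.
\end{assumption}

\begin{assumption}[Variance Bound]\label{as:var}
Given the past, the estimates $\bg_1^{(n)},\dots,\bg_K^{(n)}$ are independent with mean $\bg^{(n)}$, and the $i$-th coordinate of each has variance at most $\sigma_i^2$. We write $\bm\sigma=(\sigma_1,\dots,\sigma_q)$.
\end{assumption}

\subsection{Communication Model}

Device $k$ has channel magnitude $h_k^{(n)}\ge0$ and power $p_k^{(n)}\ge0$. As in the bound of \cite{Cao}, these sequences are treated as given. The server receives $\sum_k h_k^{(n)}\sqrt{p_k^{(n)}}\,\bg_k^{(n)}+\bz^{(n)}$, divides by $K$, and takes a step with learning rate $\eta\ge0$. The noise $\bz^{(n)}$ is independent of the past and of the gradient estimates. We only use $\E\bz^{(n)}=\mathbf{0}$ and $\E\|\bz^{(n)}\|^2\le N_0q$. With $a_k^{(n)}=\frac{\eta}{K}h_k^{(n)}\sqrt{p_k^{(n)}}$, the update is
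\begin{equation}\label{eq:update}
\bw^{(n+1)}=\bw^{(n)}-\sum_{k=1}^K a_k^{(n)}\bg_k^{(n)}-\frac{\eta}{K}\bz^{(n)} .
\end{equation}
Define
\begin{gather*}
s^{(n)}=\sum_{k=1}^K a_k^{(n)},\qquad v^{(n)}=\sum_{k=1}^K \big(a_k^{(n)}\big)^2,\\
B^{(n)}=\frac L2\Big(v^{(n)}\|\bm\sigma\|^2+\frac{\eta^2N_0q}{K^2}\Big).
\end{gather*}
We call $s^{(n)}$ the \emph{effective step size}. The term $B^{(n)}$ is exactly that of \cite{Cao}. When discussing one round, we drop the index $n$ and write $\bw^+$ for $\bw^{(n+1)}$.

\section{Convergence Analysis under Arbitrary Power Control}

For a sequence of factors $X=(X^{(n)})$, let
\[
\Phi(X)=G(\bw^{(1)})\prod_{n=1}^N X^{(n)}+\sum_{n=1}^N B^{(n)}\prod_{i=n+1}^N X^{(i)},
\]
where an empty product is $1$. In this notation, \cite[Theorem~1]{Cao} asserts that every policy satisfies
\begin{equation}\label{eq:claim}
\E\,G(\bw^{(N+1)})\le\Phi(A),
\end{equation}
where $A^{(n)}=1-2\mu s^{(n)}+\mu Lv^{(n)}$. The corrected statement is as follows.

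\begin{theorem}[Corrected Optimality Gap]\label{thm:main}
Under Assumptions~\ref{as:smooth}--\ref{as:var}, for every power control policy and every $\eta\ge0$,
\begin{equation}\label{eq:main}
\E\,G(\bw^{(N+1)})\le\Phi(C),
\end{equation}
where
\[
C^{(n)}=\max_{\lambda\in\{\mu,L\}}\Big[1-\lambda s^{(n)}\big(2-Ls^{(n)}\big)\Big].
\]
\end{theorem}

\begin{IEEEproof}
Fix a round and condition on the past. Completing the square in Assumption~\ref{as:smooth} gives, for all $\bu$,
\begin{equation}\label{eq:square}
G(\bu)\le G(\bw)-\frac{\|\bg\|^2}{2L}+\frac L2\Big\|\bu-\bw+\frac{\bg}{L}\Big\|^2 .
\end{equation}
Take $\bu=\bw-\bg/L$. Since $G(\bu)\ge0$, we get $\|\bg\|^2\le2LG(\bw)$. Together with Assumption~\ref{as:PL}, this gives
\begin{equation}\label{eq:lambda}
\|\bg\|^2=2\lambda G(\bw)\quad\text{for some }\lambda\text{ between }\mu\text{ and }L .
\end{equation}
Now take $\bu=\bw^+$. By \eqref{eq:update}, the vector in the last norm of \eqref{eq:square} has mean $(1-Ls)\bg/L$. Its total variance is at most $2B/L$, because variances of independent terms add. Hence
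\begin{align*}
\E\,G(\bw^+)&\le G(\bw)+\big[(1-Ls)^2-1\big]\frac{\|\bg\|^2}{2L}+B\\
&=\big[1-\lambda s(2-Ls)\big]G(\bw)+B\le C\,G(\bw)+B .
\end{align*}
Since $C\ge(1-Ls)^2\ge0$, we may take full expectations and iterate, which gives \eqref{eq:main}.
\end{IEEEproof}

\begin{remark}[Equality]
Let $F(\bw)=\frac L2\|\bw\|^2$ and $\mu=L$, and let the variance bounds be attained. Then every step of the proof is an equality. Thus \eqref{eq:main} holds with equality for all policies, learning rates, and horizons.
\end{remark}

\begin{remark}[What Has Changed]\label{rem:change}
The bound $\|\nabla F\|^2\le 2LG$ holds at every point, so $\mu\le L$. Therefore
\[
C=\begin{cases}A+\mu L\sum_{j\ne k}a_ja_k,& Ls\le2,\\ (1-Ls)^2,& Ls\ge2.\end{cases}
\]
The two lines repair two steps of \cite{Cao}. Equation (14) there uses $v\|\bg\|^2$ for the squared mean of $\sum_k a_k\bg_k$, whose value is $s^2\|\bg\|^2$. Equation (15) there applies the PL inequality without checking the sign of the coefficient of $\|\bg\|^2$.
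\end{remark}

Both steps affect the statement, so no other proof can avoid a correction.

\begin{proposition}[Failure of the Original Bound]\label{prop:false}
Let $N=1$ and $0<\mu\le L$. There is an instance of Assumptions~\ref{as:smooth}--\ref{as:var} that violates \eqref{eq:claim} whenever
\begin{itemize}
\item[(i)] $\mu s^2>Lv$, or
\item[(ii)] $\mu<L$ and $Ls>2$.
\end{itemize}
\end{proposition}

\begin{IEEEproof}
Give every device the loss $F(\bw)=\frac12(\mu w_1^2+Lw_2^2)$ and its exact gradient. All three assumptions hold. Start on the coordinate axis of curvature $\lambda\in\{\mu,L\}$. By convexity,
\[
\E\,G(\bw^+)\ge G(\E\,\bw^+)=(1-\lambda s)^2G(\bw).
\]
The term $B$ does not depend on $\bw$, and $G(\bw)$ can be arbitrarily large. So \eqref{eq:claim} requires $A\ge(1-\lambda s)^2$ for both values of $\lambda$. However,
\begin{equation}\label{eq:diff}
A-(1-\mu s)^2=\mu(Lv-\mu s^2),
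\end{equation}
which is negative in case (i). In case (ii), $v\le s^2$ gives $A-(1-Ls)^2\le(L-\mu)s(2-Ls)<0$.
\end{IEEEproof}

For a numerical example, let $K=2$ and $q=N=1$. Each device holds the single least-squares sample $(x,y)=(1,0)$, so $F(w)=w^2/2$, $L=\mu=1$, and $\sigma_1=0$. Take $h_k=p_k=\eta=w^{(1)}=1$ and $N_0=0.1$. Then $A=-1/2$ and $B=1/80$, so \eqref{eq:claim} bounds a nonnegative quantity by $-19/80$. These convex examples also satisfy the smoothness assumption as it is printed in \cite{Cao}. Condition (i) does not depend on $\eta>0$, so a small learning rate does not rescue \eqref{eq:claim}.

\section{Power Control Policies for Which the Original Bound Holds}

We now show that, when $Ls\le1$, condition (i) is the only obstruction to the formula of \cite{Cao}.

\begin{theorem}[Validity of the Original Bound]\label{thm:valid}
Under Assumptions~\ref{as:smooth}--\ref{as:var}, the bound \eqref{eq:claim} holds as printed if each round satisfies one of the following:
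\begin{itemize}
\item[(a)] $Ls\le1$ and $\mu s^2\le Lv$;
\item[(b)] $Ls\le2$ and at most one $a_k$ is nonzero.
\end{itemize}
Moreover, in Theorem~\ref{thm:main} the factor $C$ can be replaced by $(1-\mu s)^2$ in every round with $Ls\le1$.
\end{theorem}

\begin{IEEEproof}
Fix a round with $Ls\le1$ and condition on the past. Let $\mm=\E\,\bw^+=\bw-s\bg$. Apply Assumption~\ref{as:smooth} with base point $\mm$. The linear term has mean zero, so
\begin{equation}\label{eq:mean}
\E\,G(\bw^+)\le G(\mm)+\frac L2\E\|\bw^+-\mm\|^2\le G(\mm)+B .
\end{equation}
We claim that
\begin{equation}\label{eq:sharp}
G(\mm)\le(1-\mu s)^2G(\bw).
\end{equation}
Let $\mathcal U$ be the closed ball with center $\mm$ and radius $r=s\|\bg\|$. For $\bu\in\mathcal U$,
\[
\|\bu-\bw+\bg/L\|\le r+(1/L-s)\|\bg\|=\|\bg\|/L .
\]
By \eqref{eq:square}, $G\le G(\bw)$ on $\mathcal U$. This proves \eqref{eq:sharp} if $\mu=0$, and \eqref{eq:sharp} is trivial if $G(\mm)=0$.

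Otherwise fix $0<c<\sqrt{\mu/2}$, and let $\bu$ maximize
\[
\sqrt{G(\bu)}-c\|\bu-\mm\|
\]
over $\mathcal U$. Then $G(\bu)\ge G(\mm)>0$. So $\sqrt G$ is differentiable at $\bu$, and by Assumption~\ref{as:PL} its gradient there has norm at least $\sqrt{\mu/2}>c$. The penalty is $c$-Lipschitz, so a small move along this gradient increases the maximized expression. Hence $\bu$ is not interior, that is, $\|\bu-\mm\|=r$. Comparing $\bu$ with $\mm$ gives
\[
\sqrt{G(\mm)}\le\sqrt{G(\bu)}-cr\le\sqrt{G(\bw)}-cs\sqrt{2\mu G(\bw)},
\]
where the last step also uses Assumption~\ref{as:PL} at $\bw$. Letting $c\to\sqrt{\mu/2}$ and squaring proves \eqref{eq:sharp}.

By \eqref{eq:mean} and \eqref{eq:sharp}, the one-round inequality holds with the nonnegative factor $(1-\mu s)^2$, which gives the last assertion. In case (a), this factor is at most $A$ by \eqref{eq:diff}. In case (b), $C=A$ by Remark~\ref{rem:change}. In both cases $A\ge0$ and $\E\,G(\bw^+)\le A\,G(\bw)+B$. Iterating gives \eqref{eq:claim}.
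\end{IEEEproof}

\begin{corollary}[Threshold on the Number of Devices]
Fix $K$ and $0<\mu\le L$. The bound \eqref{eq:claim} holds for all instances of Assumptions~\ref{as:smooth}--\ref{as:var}, all $N$, and all policies with $\max_n Ls^{(n)}\le1$ if and only if $K\le L/\mu$.
\end{corollary}

\begin{IEEEproof}
By Cauchy--Schwarz, $s^2\le Kv$. So $K\le L/\mu$ implies (a) in every round. If $K>L/\mu$, the weights $a_k=1/(KL)$ satisfy $Ls=1$ and condition (i) of Proposition~\ref{prop:false}.
\end{IEEEproof}

\begin{remark}[Effect on Power Optimization]
Problem (P1) of \cite{Cao} minimizes $\Phi(A)$ over $\eta$ and the powers, under peak and average budgets. Suppose that $K\mu>L$, $N\ge3$, $G(\bw^{(1)})>0$, and all channel magnitudes and budgets are positive. Then (P1) is unbounded below. Indeed, fix small positive powers in rounds $1,\dots,N-1$, and choose the last powers so that $a_k^{(N)}=1/L$. As $\eta\to\infty$, the last powers tend to zero, so the policy is feasible. Each earlier $A^{(n)}$ grows like $\eta^2$, while $A^{(N)}=1-K\mu/L<0$ and $B^{(N)}=O(\eta^2)$. Hence $\Phi(A)\to-\infty$. In contrast, $\Phi(C)$ is a valid upper bound on the whole feasible set.
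\end{remark}

\section{Conclusion}

The optimality gap bound of \cite{Cao} fails for general power control. With a corrected contraction factor, it holds for all powers and learning rates, and follows from one completed square evaluated at two points. For effective step sizes $s\le1/L$ and $\mu>0$, the original one-round bound is valid for all admissible losses exactly when $\mu s^2\le Lv$. We have not determined its exact range of validity for $1/L<s\le2/L$, where Theorem~\ref{thm:main} still applies.

\end{document}
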